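# The Reward Backlog and the Speed of Q-Learning: A Size-Independent Analysis of Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaping is meant to accelerate ordinary reinforcement learners, but guarantees that do not depend on the size of the MDP have relied on special-purpose algorithms. We prove such a guarantee for unmodified ε-greedy Q-learning in stochastic MDPs, together with a converse for all algorithms. Both are governed by the *reward backlog* $D$, roughly the number of optimal decisions that must wait for their reward at the same time. With $A$ actions and task length $L$, Q-learning finds the optimal policy in $(A(L+1))^D$ episodes, times a polynomial that involves only $L$ and the states this policy visits. Conversely, every MDP of finite backlog has look-alikes, which resemble it along the optimal policy, on which every algorithm needs $A^{D-1}/(4L)$ episodes. On deterministic MDPs of a given backlog, Q-learning is minimax optimal up to a factor $O(L^4\log(LA))$. We also show which shaping rewards shorten the backlog, and which make size-independent Q-learning impossible.

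## 1. Introduction

A designer who finds reinforcement learning too slow will often change the rewards and leave the learner alone. Ng, Harada, and Russell (1999) determined which such changes preserve the optimal policy. Wiewiora (2003) showed that, for Q-learning, they amount to changing the initial table. Neither result says how long learning takes.

Laud and DeJong (2003) proposed an answer. Learning time should be polynomial in the size of the *critical region*, the set of states the optimal policy visits. It should be exponential only in a *reward horizon*, the lookahead depth that reveals the optimal action. The size of the MDP should not matter. They gave a bound of this form for an algorithm that is told the horizon. For ε-greedy Q-learning they offered an experiment, and they gave no converse.

Later work has not supplied these two pieces. Gupta et al. (2022) and Golowich and Moitra (2022) show how advice helps algorithms with exploration bonuses. Laidlaw et al. (2023, 2024) analyze an *effective horizon* through purpose-built lookahead algorithms. Recent analyses of online Q-learning (Nanda and Chen, 2025; Singh et al., 2026) control the whole table, and so depend on the whole state space.

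The closest work is by Dann et al. (2022), who bound ε-greedy fitted Q-iteration by a *myopic exploration gap*. They show how regularly spaced rewards help, and they observe that a short planning horizon need not. In the tabular case their bound grows with the number of states, and their gap is unchanged by potential-based shaping. Their lower bound concerns ε-greedy methods only.

Our starting point is that an ε-greedy learner does not pay for delay as such. It passes cheaply through decisions it already makes correctly, and pays for each decision it must get right by accident. We therefore count the unlearned decisions that stand between a choice and the reward that justifies it. This count is the reward backlog.

We give two arguments that it is the right measure. First, it bounds the learning time of standard Q-learning, however large the MDP is (Theorem 3.4). To our knowledge this is the first such bound for stochastic MDPs. Second, no algorithm has a much better guarantee in terms of what happens along the optimal policy (Theorems 4.2 and 4.4).

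Several tools are borrowed. Growing a set of known states follows Kearns and Singh (1998) and Laud and DeJong. Separating noise from a monotone recursion follows Tsitsiklis (1994). The idea that a pessimistic learner needs data on only one good policy comes from offline learning (e.g., Yan et al., 2023). Our lower bounds develop the combination lock (Whitehead, 1991; Koenig and Simmons, 1996).

## 2. The Framework

We first fix the task and the learner, and then define the backlog.

### 2.1 The Task and the Learner

An MDP $M$ has countably many states, $A\ge2$ actions, a discount $\gamma\in(0,1]$, an initial state $s_0$, and a task length $L$. Each state has a time in $\{0,\dots,L-1\}$, and $s_0$ has time 0. An action either ends the episode or leads to a state whose time is one greater.

Rewards lie in $[-1,1]$, have means $R(s,a)$, and already include any shaping. Functions of the state are zero once the episode has ended. The optimal values are $V^*$ and $Q^*$. For a table $X$, let
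$$(TX)(s,a)=R(s,a)+\gamma\,\mathbb E\Big[\max_{a'}X(s',a')\,\Big|\,s,a\Big].$$

The learner starts from $Q=0$. With probability $\varepsilon\in(0,1/2]$ it acts uniformly at random. Otherwise it acts greedily, breaking ties arbitrarily. After each step it sets
$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\Big(r+\gamma\max_{a'}Q(s',a')\Big),$$
with a constant $\alpha\in(0,1]$. Every action has probability at least $u=\varepsilon/A$, and a unique greedy action has probability $v=1-\varepsilon+u$. Note that $v/u\ge A$.

Fix a deterministic optimal policy $\pi$. Write $Pf(s)$ for the expected value of $f$ one step after $s$ under $\pi$.

**Definition 2.1** The *critical region* $CR$ is the set of states that $\pi$ visits with probability $\mu(s)>0$. We assume it is finite, and put $C=|CR|$ and $p=\min_{s\in CR}\mu(s)$.

Our analysis uses the rewards through two numbers at each critical state.

**Definition 2.2** Define the *outstanding reward* $e$ on $CR$, and the *ceiling* $U$ on all state-action pairs, by the backward recursions
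$$e(s)=\max\{V^*(s),\ \gamma Pe(s)\},\qquad U=T(\max\{U,0\}).$$
The *apparent gap* at $s\in CR$ is
$$g(s)=V^*(s)-\max_{a\ne\pi(s)}U(s,a).$$

Both recursions are optimal stopping problems. The first gives the most value that can remain unpaid from $s$ onward. The second gives the best return available to an agent that may quit at any time after its first action. This is how good an action can look while later entries of the table are still zero.

We have $0\le e\le L$, $\gamma Pe\le e$, and $U\ge-1$. If $V^*\ge0$ at every state, then $U=Q^*$ and $g$ is the usual action gap. If all mean rewards are nonnegative, then also $e=V^*$.

### 2.2 The Reward Backlog

Fix a margin $\eta\in(0,1]$. Think of $B\subseteq CR$ as the decisions not yet learned. On a trajectory of $\pi$ that visits $s$, let $J_B(s)$ be the number of states of $B$ visited before $s$.

**Definition 2.3** For real $h\ge1$, the states *within reach* are
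$$Z_{B,h}=\Big\{s\in CR:\ \mathbb E_\pi\big[A^{-J_B(s)}\mid s\text{ is visited}\big]\ge A^{1-h}\Big\}.$$
The *hidden reward* is
$$w_{B,h}(s)=\begin{cases}\gamma Pw_{B,h}(s)& s\in Z_{B,h},\\ e(s)&s\notin Z_{B,h}.\end{cases}$$
A state $s\in B$ is *resolved* by $(B,h)$ if $s\in Z_{B,h}$ and $w_{B,h}(s)\le g(s)-\eta$.

Thus a decision is resolved when the reward within reach already makes the correct action look best.

**Definition 2.4** The *reward backlog* $D=D_\eta$ is the least $h\ge1$ for which every nonempty $B\subseteq CR$ has a resolved member. If there is none, $D=\infty$.

There is no need to examine every subset. Start from $B_0=CR$, and obtain $B_{j+1}$ by deleting the states resolved by $(B_j,h)$. The sequence is constant from $B_C$ on. Put
$$B(h)=B_C,\qquad \ell(h)=w_{B(h),h}(s_0).$$

**Theorem 2.5** *We have $0\le w_{B,h}\le e$. The set $B(h)$ is empty exactly when $h\ge D$. The backlog is finite exactly when $g\ge\eta$ on $CR$, and then $D\le L$.*

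*Proof.* The first claim follows by backward induction from $\gamma Pe\le e$.

Shrinking $B$ or raising $h$ enlarges $Z_{B,h}$. By backward induction and $w\le e$, this can only lower $w_{B,h}$. So a resolved state stays resolved under these changes, as long as it remains in $B$. By induction on $j$, a set with no resolved member is therefore contained in every $B_j$. Hence $B(h)$ is the largest such set, and it shrinks as $h$ grows. Reach is determined by finitely many closed conditions on $h$, so the least value in Definition 2.4 is attained.

A state with $g(s)<\eta$ is never resolved. At $h=L$, all critical states are within reach and $w=0$. □

Along a single path, the backlog is a simple count.

**Theorem 2.6** *Suppose $\pi$ always follows one path $s_0,s_1,\dots$, and $g\ge\eta$ on it. Then*
$$D=1+\max_j\ \#\{t<j:\ \gamma^{j-t}e(s_j)>g(s_t)-\eta\}.$$

*Proof.* Reach now means $J_B\le h-1$, so we may take $h$ to be an integer.

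Let a nonempty $B$ have no resolved member. Some state is out of reach, since otherwise $w=0$. Let $s_j$ be the first. Exactly $h$ members $s_t$ of $B$ precede it, and each has $w(s_t)=\gamma^{j-t}e(s_j)>g(s_t)-\eta$.

Conversely, suppose $h$ indices $t<j$ satisfy the inequality, and take these states as $B$. The first state $s_i$ out of reach follows all of them, and $i\le j$. Since $e(s_i)\ge\gamma^{j-i}e(s_j)$, none of them is resolved. □

## 3. Using the Reward Backlog

We now show that Q-learning carries out the deletions $B_0,B_1,\dots$ on its own. The learner may visit new states in every episode, so we cannot wait for its table to converge. We instead bound wrong actions from above and correct actions from below.

### 3.1 Removing the Noise

Define a *shadow table* $X$, initially zero. Whenever the learner updates $Q(s,a)$, set
$$X(s,a)\leftarrow(1-\alpha)X(s,a)+\alpha(TX)(s,a).$$

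**Theorem 3.1** *Let $0<\delta<1$. Suppose that transitions and rewards are deterministic, or that*
$$\alpha\le\frac{\eta^2}{32L^6\ln(4n^2L/\delta)}.\tag{1}$$
*Then, with probability at least $1-\delta/2$, we have $\|Q-X\|_\infty\le\eta/(4L)$ throughout the first $n$ episodes.*

*Proof.* In the deterministic case $Q=X$. In general, entries of $Q$ at time $t$ are at most $L-t$ in absolute value. So each update target lies in $[-L,L]$. It equals $(TQ)(s,a)+\xi$, where $\xi$ has conditional mean zero.

Give each pair a noise term $\omega$, initially zero and updated by $\omega\leftarrow(1-\alpha)\omega+\alpha\xi$. Number the pairs in order of first use. After the $j$th update of the $i$th pair,
$$\omega=\sum_{l\le j}\alpha(1-\alpha)^{j-l}\xi_{i,l}.$$
Put $\xi_{i,l}=0$ if that update never occurs. Whether a step is this update is known before its outcome is drawn. So, for fixed $i$, the $\xi_{i,l}$ are martingale differences.

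The squared coefficients sum to at most $\alpha$. The Azuma–Hoeffding inequality gives
$$\Pr(|\omega|>\zeta)\le2\exp\big(-\zeta^2/(2L^2\alpha)\big).$$
Take $\zeta=\eta/(4L^2)$ and sum over $i\le nL$ and $j\le n$. By (1), all noise terms stay within $\zeta$ with probability at least $1-\delta/2$.

At an update, $Q-X-\omega$ becomes a convex combination of its old value and $TQ-TX$. Let $E_t$ be the largest value of $|Q-X|$ during the run at states of time $t$. Then $E_t\le\zeta+E_{t+1}$ and $E_L=0$. Hence $E_t\le L\zeta$. □

### 3.2 Resolving Decisions

Let $m$ be the least positive integer with
$$(1-\alpha)^m\le\frac{\eta}{4L(L+1)}.$$
The next result shows that a resolved decision stays learned, whatever happens elsewhere.

**Theorem 3.2** *Fix $B$ and $h$, and write $Z=Z_{B,h}$ and $w=w_{B,h}$. Suppose that in each of $L$ consecutive phases, every pair $(s,a)$ with $s\in Z$ is updated at least $m$ times. Then at all later moments:*

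*(a) $X(s,\pi(s))\ge V^*(s)-w(s)-\eta/4$ for all $s\in CR$;*

*(b) $X(s,\pi(s))\ge X(s,a)+3\eta/4$ for every $s$ resolved by $(B,h)$ and every $a\ne\pi(s)$.*

*Proof.* Put $\beta=L(1-\alpha)^m$, so that $(L+1)\beta\le\eta/4$. For $s\in CR$ let $y(s)=V^*(s)-X(s,\pi(s))$. An update of $(s,\pi(s))$ replaces $y(s)$ by at most
$$(1-\alpha)y(s)+\alpha\gamma Py(s).\tag{2}$$
Initially $y=V^*\le e$. Since $\gamma Pe\le e$, we have $y\le e$ at all times.

We claim that from the end of phase $i$ onward, $y\le w+i\beta$ at all critical states of time at least $L-i$. Outside $Z$ this holds because $w=e$. Let $s\in Z$ have time $L-i$. By induction, from the start of phase $i$ onward,
$$\gamma Py(s)\le w(s)+(i-1)\beta.$$
At that start $y(s)\le L$. After $m$ or more updates, (2) gives $y(s)\le w(s)+i\beta$. This proves the claim, and $i=L$ gives (a).

For (b), note that $X\le\max\{U,0\}$ initially. While this holds, $TX\le U$, so it holds forever. After $j\ge m$ updates of a pair,
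$$X(s,a)\le\big(1-(1-\alpha)^j\big)U(s,a)\le U(s,a)+\beta.$$
At a resolved state, therefore,
$$X(s,\pi(s))-X(s,a)\ge g(s)-w(s)-(L+1)\beta\ge3\eta/4.\qquad\square$$

It remains to show that exploration supplies these updates.

**Theorem 3.3** *Suppose that, at the start of an episode, $\pi$ gives the unique greedy action throughout $CR\setminus B$. Then each pair $(s,a)$ with $s\in Z_{B,h}$ is used in that episode with probability at least*
$$q=p\,u^hv^{L-h}.$$

*Proof.* Within an episode, the entries of a state do not change before it is reached. So the learner agrees with $\pi$ with probability $v$ on $CR\setminus B$, and at least $u$ on $B$. Summing over the paths of $\pi$ to $s$, the probability in question is at least
$$\mu(s)\,u\,v^{L-1}\,\mathbb E_\pi\big[(u/v)^{J_B(s)}\mid s\text{ is visited}\big].$$
Write $v/u=A^\kappa$, where $\kappa\ge1$. By Jensen's inequality, the expectation is at least $(A^{1-h})^\kappa=(u/v)^{h-1}$. □

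### 3.3 Counting the Episodes

These results combine into our first main theorem. Put
$$k=\left\lceil\frac{2m+8\ln(4C^2LA/\delta)}{q}\right\rceil,\qquad n_0=(C+1)Lk.$$

**Theorem 3.4** *Let $1\le h\le L$ and $n\ge n_0$, and assume the hypothesis of Theorem 3.1. With probability at least $1-\delta$, the following hold after every episode from $n_0$ to $n$.*

*(a) $\pi$ gives the unique greedy action throughout $CR\setminus B(h)$. In particular, if $h\ge D$, the greedy policy is optimal from $s_0$.*

*(b) If all mean rewards are nonnegative, every greedy policy has expected return at least $V^*(s_0)-\ell(h)-\eta$.*

*Proof.* Divide the first $n_0$ episodes into rounds $j=0,\dots,C$. Each round has $L$ phases of $k$ episodes. Call an episode of round $j$ *ready* if, at its start, $\pi$ gives the unique greedy action throughout $CR\setminus B_j$.

Fix a phase of round $j$ and a pair $(s,a)$ with $s\in Z_{B_j,h}$. Count the episodes of the phase that either use this pair or are not ready. By Theorem 3.3, each episode is counted with conditional probability at least $q$. Since $qk\ge2m$, the Chernoff bound shows that the count is below $m$ with probability at most $\exp(-qk/8)$.

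There are at most $2C^2LA$ such counts. So all of them reach $m$ with probability at least $1-\delta/2$. Assume this event and the event of Theorem 3.1.

Every episode of round 0 is ready, because $B_0=CR$. If every episode of round $j$ is ready, then Theorem 3.2 applies to $B_j$. Since $\|Q-X\|_\infty\le\eta/4$, each state of $B_j\setminus B_{j+1}$ has $\pi$ as its unique greedy action from the end of that round until episode $n$. By induction, all rounds are ready, and (a) follows.

For (b), nonnegative mean rewards give $X\le TX$ initially. An update raises one entry of $X$ to at most the corresponding entry of $TX$, and lowers no entry of $TX$. Thus $X\le TX$ always. If $\hat\pi$ is greedy for $Q$, then at every state
$$\max_aX(s,a)\le X(s,\hat\pi(s))+\frac{\eta}{2L}\le(TX)(s,\hat\pi(s))+\frac{\eta}{2L}.$$
Iterating along $\hat\pi$ gives $V^{\hat\pi}(s_0)\ge\max_aX(s_0,a)-\eta/2$. Now apply Theorem 3.2(a) to round $C$. □

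Part (b) needs no gap assumption and allows several optimal policies.

**Corollary 3.5** *Let $D<\infty$. Take $\varepsilon=1/(L+1)$, and choose $\alpha$ with equality in (1). With probability at least $1-\delta$, the greedy policy is optimal after*
$$n=\tilde O\!\left(\frac{CL^7}{p\,\eta^2}\,\big(A(L+1)\big)^D\right)$$
*episodes. Here $\tilde O$ hides logarithms of the displayed quantity and of $1/\delta$.*

*Proof.* Take $h=D$. We have $v^{-L}\le(1+1/L)^L\le3$, so $1/q\le3(A(L+1))^D/p$. Also $m=\tilde O(L^6/\eta^2)$. □

Given its budget $n$, the learner is tuned from $L$, $\eta$ and $\delta$ alone. Table 1 lists the dependence on each parameter. We have not optimized the polynomial factors.

**Table 1.** Contributions to the bound of Corollary 3.5, omitting logarithms.

| Parameter | Meaning | Dependence |
|---|---|---|
| $D$ | Reward backlog | $(A(L+1))^D$ |
| $C$ | Size of the critical region | $C$ |
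| $p$ | Probability of the rarest critical state under $\pi$ | $1/p$ |
| $\eta$ | Margin | $1/\eta^2$ |
| $L$ | Task length | a further $L^7$ |
| – | Number of other states | none |

## 4. The Limits of Any Algorithm

A large backlog might seem to reflect only the crudeness of ε-greedy exploration. We show that it limits every learner, including a randomized one designed with full knowledge of $M$.

### 4.1 Look-Alikes

The bound of Section 3 uses only the motion of $\pi$ and the functions $e$ and $g$. We consider the MDPs that share these data, allowing the state to carry an extra counter.

**Definition 4.1** An MDP $M'$ with optimal policy $\pi'$ is a *look-alike* of $M$ if it has the same $A$, $L$ and $\gamma$, and there is a map $\varphi:CR'\to CR$ such that:

(1) $\varphi$ is at most $(L+1)$-to-one and preserves the initial state;

(2) $\varphi$ carries the successor distribution of each $z$ under $\pi'$ to that of $\varphi(z)$ under $\pi$;

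(3) $e'(z)=e(\varphi(z))$ and $g'(z)\ge g(\varphi(z))-\eta$.

**Theorem 4.2** *For every $M$ and $h\ge1$ there is a finite family of look-alikes with the following properties. Draw one uniformly, and run any learner on it for $n$ episodes.*

*(a) The expected suboptimality of the learner's output is at least $\ell(h)-(n+1)L(L+1)A^{1-h}$.*

*(b) If $h<D<\infty$, there is a state that $\pi'$ visits with probability at least $p$, whose unique optimal action the learner names with probability at most $1/A+nLA^{1-h}$.*

*If the mean rewards of $M$ are nonnegative, so are those of the family, and the mean rewards along the optimal policy are unchanged. If $\pi$ has only one path to each critical state, then $\varphi$ is a bijection.*

*Proof.* Write $B=B(h)$, $Z=Z_{B,h}$ and $w=w_{B,h}$. Put
$$\rho(s)=e(s)-\gamma Pe(s),\qquad c(s)=\min\{0,\ e(s)-g(s)\}.$$
Since $e\ge V^*$, we have $0\le\rho(s)\le\max\{R(s,\pi(s)),0\}$. Since also $U\ge-1$, we have $-1\le c(s)\le0$. If the mean rewards are nonnegative, then $\rho(s)=R(s,\pi(s))$ and $c=0$.

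*Construction.* For each secret word $\sigma$ of $L$ actions we build an MDP $M_\sigma$. Its states are $(s,*)$ and $(s,x)$, where $s\in CR$ and $x$ is a word no longer than the time of $s$. It starts at $(s_0,\emptyset)$.

A state $(s,x)$ is *genuine* if $x$ is a prefix of $\sigma$, and a *decoy* otherwise. All states $(s,*)$ are genuine. Below, $s'$ is drawn as the successor of $s$ under $\pi$, which may end the episode.

- At $(s,x)$ with $s\in Z\cap B$, every action $a$ pays $\rho(s)$ and leads to $(s',xa)$.
- At $(s,x)$ with $s\in Z\setminus B$, action $\pi(s)$ pays $\rho(s)$ and leads to $(s',x)$. The other actions pay $c(s)$ and end the episode.
- At a genuine $(s,x)$ with $s\notin Z$, and at every $(s,*)$, action $\pi(s)$ pays $\rho(s)$ and leads to $(s',*)$. The other actions pay $c(s)$ and end the episode.
- At a decoy $(s,x)$ with $s\notin Z$, every action pays zero and ends the episode.

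*These are look-alikes.* By backward induction, the optimal value is $e(s)$ at a genuine state and $e(s)-w(s)$ at a decoy. Both are nonnegative, so ceilings equal optimal action values.

Let $\pi'$ play the next letter of $\sigma$ at genuine states of the first kind, and $\pi(s)$ at the other genuine states. It is optimal and visits only genuine states. Let $\varphi$ forget the second coordinate. Each $s$ has at most $L+1$ genuine copies. The copy that $\pi'$ visits is determined by the path to $s$, so $\varphi$ is a bijection when that path is unique. Conditions (1) and (2) hold, and $e'=e\circ\varphi$ because $\gamma Pe\le e$.

At a genuine state of the first kind, the gap is $\gamma Pw(s)=w(s)$. This exceeds $g(s)-\eta$, because no member of $B$ is resolved. At the other genuine states, the gap is $e(s)-c(s)\ge g(s)$. So (3) holds.

*They are hard to tell apart.* Let $M_\perp$ be the same construction with every $(s,x)$ treated as a decoy. It does not depend on $\sigma$, and its optimal value is $e(s_0)-\ell(h)$. Runs on $M_\sigma$ and $M_\perp$ can be coupled to agree until a *hit*. A hit is a visit to some $(s,x)$ with $s\notin Z$ and $x$ a prefix of $\sigma$.

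Consider one episode in $M_\perp$. Whatever the learner does, its first coordinates follow any given path with probability at most the probability of that path under $\pi$. On arrival at $(s,x)$, the length of $x$ is $J_B(s)$. The run is independent of $\sigma$, so $x$ is a prefix of $\sigma$ with probability $A^{-J_B(s)}$. The probability of a hit in this episode is therefore at most
$$\sum_{s\notin Z}\mu(s)\,\mathbb E_\pi\big[A^{-J_B(s)}\mid s\text{ is visited}\big]\le LA^{1-h}.\tag{3}$$

For (a), execute the output policy as episode $n+1$. Its expected return in $M_\perp$ is at most $e(s_0)-\ell(h)$, while the optimum in $M_\sigma$ is $e(s_0)$. All returns lie in $[-1,L]$. Summing (3) over $n+1$ episodes proves the claim.

For (b), $B$ is nonempty. Take $s\in B$ of least time. All critical states up to that time are within reach, so $\pi'$ visits $(s,\emptyset)$ with probability $\mu(s)\ge p$. The gap there exceeds $g(s)-\eta\ge0$, so the first letter of $\sigma$ is the only optimal action. In $M_\perp$ the learner names it with probability $1/A$. Summing (3) over $n$ episodes completes the proof. □

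For nonnegative rewards, Theorems 3.4(b) and 4.2(a) describe a whole learning curve. Up to polynomial factors, Q-learning reaches loss $\ell(h)+\eta$ in $(A(L+1))^h$ episodes. No learner can guarantee appreciably less than $\ell(h)$ on all look-alikes with far fewer than $A^h$ episodes.

We can also compare Q-learning with other algorithms without mentioning the backlog.

**Corollary 4.3** *Let $g\ge\eta$ on $CR$. Suppose some learner, after $N\ge1$ episodes in any look-alike of $M$, acts optimally with probability $3/4$ at each state that $\pi'$ visits with probability at least $p$. Then Q-learning, tuned as in Corollary 3.5, solves $M$ in*
$$\tilde O\!\left(\frac{CL^7}{p\,\eta^2}\,(4ALN)^{1+\log_A(L+1)}\right)$$
*episodes. The exponent is at most 2 when $A>L$.*

*Proof.* Theorem 4.2(b) gives $N\ge A^{h-1}/(4L)$ for all $1\le h<D$. Hence $A^D\le4ALN$, which also holds when $D=1$. Substitute this into Corollary 3.5. □

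When $\pi$ has only one path to each critical state, both bounds apply to a single class: the look-alikes with $\varphi$ bijective. Each member has backlog at most $D_{2\eta}(M)$. So, if $g\ge2\eta$, the minimax learning time of this class lies between $A^{D_\eta}$ and $(A(L+1))^{D_{2\eta}}$, up to polynomial factors.

### 4.2 The Exact Rate

The two bases differ because Q-learning does not know which decisions are waiting. For a learner that must handle every MDP of a given backlog, this cost is unavoidable. The count that appears is that of limited discrepancy search (Harvey and Ginsberg, 1995).

**Theorem 4.4** *Let $1\le d\le L/4$ be an integer, and put $W=\binom Ld(A-1)^d$. Consider the deterministic MDPs whose backlog is at most $d$ for some margin $\eta>0$.*

*(a) Q-learning with $\alpha=1$ and $\varepsilon=Ad/((A-1)L)$ solves each of them with probability $3/4$ in $O(L^3\log(LA))\cdot W$ episodes.*

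*(b) Any learner that solves each of them with probability $3/4$ needs at least $3dW/(4L)-1$ episodes.*

*Proof.* For (a), apply Theorem 3.4 with $h=d$. Here $\varepsilon\le1/2$, $m=1$, $p=1$, $C\le L$, and
$$q=(A-1)^{-d}(d/L)^d(1-d/L)^{L-d}.$$
The binomial distribution with parameters $L$ and $d/L$ has mode $d$, so it gives $d$ probability at least $1/(L+1)$. Hence $1/q\le(L+1)W$.

For (b), name the actions $0,\dots,A-1$, take $\gamma=1$, and let the state be the word of actions played so far. Choose a secret word $\sigma_0\cdots\sigma_{L-1}$ with exactly $d-1$ nonzero letters among its first $L-1$. The number of choices is
$$A\binom{L-1}{d-1}(A-1)^{d-1}\ge dW/L.$$
At time $t\le L-2$, action 0 pays zero and the others pay $-4^{-(t+1)}$. The last action pays 1 if it completes $\sigma$, and zero otherwise. Playing $\sigma$ earns at least $2/3$, and every other word earns at most zero.

On the optimal path $e=1$, and the ceiling of a wrong action is its immediate reward. Thus $g\ge2/3$. If $t\le L-2$ and $\sigma_t=0$, then
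$$g(s_t)\ge1-\sum_{j>t}4^{-(j+1)}+4^{-(t+1)}\ge1+4^{-L}.$$
With $\eta=4^{-L}$, Theorem 2.6 counts only the $d-1$ nonzero positions. So the backlog is at most $d$.

Until the learner plays $\sigma$, its observations do not depend on $\sigma$. For a uniform secret, $n$ episodes and one final guess succeed with probability at most $(n+1)L/(dW)$. □

## 5. Results for Shaping

We return to the question of which shaping rewards help. Let $V^\circ$ be the optimal value under the native rewards. A potential $\Phi$ adds $\gamma\Phi(s')-\Phi(s)$ to each reward. This subtracts $\Phi(s)$ from all optimal action values at $s$ (Ng et al., 1999). We assume that the units keep shaped rewards in $[-1,1]$.

**Corollary 5.1**

*(a) Among potentials with $\Phi\le V^\circ$ everywhere, the backlog depends only on the values of $\Phi$ on $CR$. Raising those values never increases it.*

*(b) For any rewards, $D\le h$ if $h$ is a positive integer and $\gamma^hP^he\le g-\eta$ on $CR$.*

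*Proof.* In (a), the shaped value $V^\circ-\Phi$ is nonnegative, so $g$ is the native action gap. The functions $e$ and $w$ are nondecreasing in the error $V^\circ-\Phi$ on $CR$, and do not otherwise involve $\Phi$.

In (b), let $B$ be nonempty, and take $s\in B$ of least time $t$. Every critical state of time less than $t+h$ has $J_B\le h-1$, so it is within reach. Hence $w(s)\le\gamma^hP^he(s)$, and $s$ is resolved. □

For example, let $\gamma<1$, let the gaps be at least $2\eta$, and let $\Phi\le V^\circ$ have error at most $E>\eta$ on $CR$. Then
$$D\le\left\lceil\frac{\ln(E/\eta)}{\ln(1/\gamma)}\right\rceil.$$
Underestimates outside the critical region do not affect the backlog.

Overestimates behave differently. Once a wrong action can look better than the right one really is, the size of the MDP matters.

**Theorem 5.2** *Let $M$ be finite, with $g(s)<-\eta$ at some critical state $s$. Fix $\varepsilon$, and choose $\alpha$ with equality in (1) for $\delta=1/4$. For every sufficiently large $n$, one can duplicate states of $M$, without changing $CR$, $e$ or $g$, so that with probability at least $1/2$ the action $\pi(s)$ is not greedy after $n$ episodes.*

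*Proof.* Choose $a\ne\pi(s)$ with $U(s,a)>V^*(s)+\eta$. Redirect $(s,a)$ into a private copy of $M$. Call a state $z$ of this copy *blank* if $\max_{a'}U(z,a')\le0$. Replace each blank state by $K$ duplicates, entered uniformly, from which play continues in a further copy of $M$. No optimal value or ceiling changes.

For $K$ large compared with $n^2$, with probability near one no duplicate is visited twice. Each duplicate then has value zero when it is used in an update. On that event the learner behaves as in the finite MDP $\bar M$ in which entering a blank state ends the episode. By backward induction, the optimal action values of $\bar M$ at $s$ are $U(s,a)$ for $a$ and $V^*(s)$ for $\pi(s)$.

Each reachable pair of $\bar M$ is used in an episode with probability bounded below independently of $n$, while $1/\alpha=O(\log n)$. Divide the run into $L$ nearly equal phases. With probability tending to one, each such pair receives $\Omega(n)$ updates in each phase. Working back one time step per phase, the shadow table tends to the optimal values of $\bar M$ on these pairs. Theorem 3.1 now gives $Q(s,a)>Q(s,\pi(s))$ with probability at least $7/8-o(1)$. □

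Two undiscounted examples with $A=2$ show that the backlog differs from earlier measures.

*A reward horizon of one does not suffice.* Let $L=2$. The first actions pay $0$ and $-1/2$. Either is followed by a choice between $-3/4$ and $-1$. Immediate rewards identify every optimal action. Yet $g(s_0)=-1/4$, so Theorem 5.2 applies for any $\eta<1/4$.

*A short horizon is not needed.* Let $L\ge3$. At $s_0$, the right action pays zero, and the wrong action pays $1-1/(2L)$ and ends the episode. At $s_1,\dots,s_{L-1}$, the right action pays $1/(L-1)$, and the wrong action forfeits all further reward.

Any shorter lookahead prefers the wrong first action, even when it is completed by random play. So the reward horizon is $L$, and the effective horizon of Laidlaw et al. (2024) is at least $L$. The myopic exploration gap of a table that is wrong at every state is also exponentially small, since only the complete optimal path improves on it. But with $\eta=1/(2L)$, Theorem 2.6 gives $D=2$. Q-learning solves this task in polynomially many episodes.

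## 6. Conclusion

Laud and DeJong proposed that learning time is set by the critical region and by the delay in feedback, and not by the size of the MDP. We have proved this for conventional Q-learning, with delay measured by the number of decisions waiting at once. The same number limits every algorithm, and on deterministic MDPs of a given backlog Q-learning attains the minimax rate up to polynomial factors.

The analysis is tabular and assumes a finite critical region. The converse concerns guarantees that hold across look-alikes, so a learner with further knowledge of the rewards off the optimal policy may do better on a particular task. Within these limits, the advice for shaping is to pay correct behavior early, and never to let a mistake look better than the correct action really is.
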